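\documentclass[preprint,a4paper,nopreprintline]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\biboptions{numbers,sort&compress}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\tn}{\mathbf t}
\newcommand{\nn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\begin{frontmatter}
\title{Global controllability of a parabolic--elliptic system with arbitrary
drift function by one Neumann control, in dimension three and higher}
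\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the system $w_t=\Delta w+f(u)\cdot\nabla w$, $\Delta u-u=w$, with
Neumann conditions, in a smooth bounded connected domain of $\R^n$, $n\geq3$.
The only control is the flux of $w$ through an arbitrary nonempty open part
of the boundary, and the states may change sign. Let $f$ be any locally
Lipschitz function, with no growth or sign condition. We prove that, in any
positive time, a bounded control steers any bounded initial datum exactly to
zero, or to any other constant. It can also be steered uniformly close to any
continuous function. The proof has two parts. First, a boundary input in the
elliptic equation can nearly cancel $u$ outside a set of small capacity, and
this switches off the nonlinearity. Second, that input can be imitated by thin
oscillating layers of $w$, which the nonlinearity itself holds against the
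boundary.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $\Omega\subset\R^n$, $n\geq3$, be a bounded connected open set with
$C^\infty$ boundary and outward unit normal $\nu$. Let $\Gamma$ be a nonempty
relatively open subset of $\partial\Omega$, and let $T>0$. Our system is
\begin{equation}\label{system}
\begin{cases}
w_t=\Delta w+f(u)\cdot\nabla w&\text{in }Q:=(0,T)\times\Omega,\\
0=\Delta u-u-w&\text{in }Q,\\
\partial_\nu w=g\one_\Gamma,\qquad\partial_\nu u=0&\text{on }(0,T)\times\partial\Omega,\\
w(0)=w_0&\text{in }\Omega.
\end{cases}
\end{equation}
The function $f:\R\to\R^n$ is locally Lipschitz, and $g$ is the control.

Bapu \cite{Bapu} considered \eqref{system} on an interval and proved that small
bounded data can be driven to zero. He noted that smallness can be dropped
when $f$ is bounded. Large data for unbounded $f$, and higher dimensions, were
left open \cite[Section~5]{Bapu}. The difficulty with large data is a circular
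one. A fast control makes $w$ large, a large $w$ makes the drift large, and the
linear control estimates are exponential in the size of the drift.

We show that in dimension at least three the control can remove the
nonlinearity from most of the domain. As a result, neither the size of the data
nor the growth of $f$ matters.

\subsection{Weak solutions and the main theorem}

As in \cite{Bapu}, we work in the space
$$
V^1(Q):=L^2(0,T;H^1(\Omega))\cap H^1(0,T;(H^1(\Omega))^*)
\subset C([0,T];L^2(\Omega)).
$$
We put $K=(I-\Delta_N)^{-1}$, where $\Delta_N$ is the Neumann Laplacian.

\begin{definition}\label{def:weak}
Given $w_0\in L^\infty(\Omega)$ and $g\in L^\infty((0,T)\times\Gamma)$, a weak
solution of \eqref{system} is a pair $(w,u)$ with $w\in V^1(Q)\cap L^\infty(Q)$,
$u=-Kw$, $w(0)=w_0$, and
$$
\int_0^T\langle w_t,\varphi\rangle\,dt
+\int_Q\big(\nabla w\cdot\nabla\varphi-\varphi\,f(u)\cdot\nabla w\big)
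=\int_0^T\!\!\int_\Gamma g\varphi
$$
for all $\varphi\in L^2(0,T;H^1(\Omega))$.
\end{definition}

The pair $(w_0,g)$ determines at most one weak solution
(Proposition~\ref{prop:unique}).

\begin{theorem}\label{main}
Let $n\geq3$, let $\Omega$ and $\Gamma$ be as above, and let $f:\R\to\R^n$ be
locally Lipschitz. Let $T>0$ and $w_0\in L^\infty(\Omega)$.
\begin{enumerate}
\item[\rm(i)] For every $w_1\in C(\overline\Omega)$ and $\varepsilon>0$, there is
$g\in L^\infty((0,T)\times\Gamma)$ for which \eqref{system} has a weak solution
with $\|w(T)-w_1\|_{L^\infty(\Omega)}<\varepsilon$.
\item[\rm(ii)] For every $c\in\R$, there is $g\in L^\infty((0,T)\times\Gamma)$
for which \eqref{system} has a weak solution with $w(T)=c$ and $u(T)=-c$.
\end{enumerate}
In particular, \eqref{system} is globally null controllable in every positive time.
\end{theorem}

For instance, the theorem applies to $f(u)=ue$, $u^2e$ and $\exp(\exp u)\,e$ for
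any vector $e\in\R^n$, whatever the position of $\Gamma$ relative to $e$. The
controlled states may change sign. We do not estimate the cost of the controls,
and we make no claim for $n\leq2$.

\subsection{Related work}

Null controllability of parabolic--elliptic systems by distributed controls was
studied by Fern\'andez-Cara, Limaco and de Menezes \cite{FLM}. Guo and Zhang
\cite{GZ} obtained a local result for a Keller--Segel system of this type, and
Bhandari and Hern\'andez-Santamar\'ia \cite{BH} treated nonlocal couplings. These
papers, like \cite{Bapu}, rest on the control of a linearized equation. For
scalar equations with gradient terms, Doubova, Fern\'andez-Cara,
Gonz\'alez-Burgos and Zuazua \cite{DFGZ} obtained global results in this way under
logarithmic growth conditions on the coefficients.

For linear $f$ and $n=1$, the equations in \eqref{system} form the
Burgers-$\alpha$ model. Araruna, Fern\'andez-Cara and Souza \cite{AFS} proved its
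local null controllability with Dirichlet conditions and raised the global
question. Ara\'ujo, Fern\'andez-Cara and Souza \cite{AFS2} obtained global results
with three scalar controls, one of which acts on the whole interval. The Burgers
equation itself is not globally null controllable in small time by boundary
controls, as Guerrero and Imanuvilov \cite{GI} showed. In several dimensions, Tao
and Yang \cite{TY} proved small-time global controllability of a
chemotaxis--fluid system. They control every component on the boundary, and the
fluid carries the other unknowns out of the domain.

Our proof draws on several known ideas. Using a nonlinear term to make up for a
missing control is a principle of Coron's return method \cite{Coron}. We use the
duality proof of Runge's theorem due to Lax \cite{Lax} and Malgrange. Runge
approximation appears in fluid control in the work of Glass and Horsin \cite{GH}.
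The effect of many small holes on a diffusion is measured by their capacity, as
in Rauch and Taylor \cite{RT} and Cioranescu and Murat \cite{CM}. The mean effect
of an oscillating boundary layer is known in fluid mechanics as steady streaming
\cite{Riley}. Huang, Liu, Zhang and Zhuo \cite{HLZZ} recently used such layers,
their moments in the normal variable and a cubic interaction of pulses to
generate missing components of a boundary control for the Navier--Stokes
equations. That is the closest precedent we know for Section~\ref{sec:layers}.
Our argument does not use their results.

\subsection{Outline of the proof}

We first allow a second input $\partial_\nu u=-\mu$ on a patch
$\gamma\subset\Gamma$. We choose a controlled trajectory $\bar w$ of the linear
equation with drift $f(0)$. Its potential $K\bar w$ is approximated by the
potential of finitely many small charges, and these are joined to $\gamma$ by a
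curve. By Runge approximation, an input $\mu$ cancels their potential outside a
thin tube around the curve. Inside the tube the drift may be enormous. Since
$n\geq3$, the tube has small capacity, and the maximum principle bounds the state
independently of the drift. These two facts force the state to follow $\bar w$.

We then remove the second input. The input $\mu$ has the same effect on $u$ as a
sheet of $w$ with surface density $\mu$ lying on $\gamma$. Diffusion spreads such
a sheet: it increases the second moment of the sheet in the normal variable. We
superpose oscillations for which $f(u)\cdot\nabla w$ has the opposite second
moment. Periodic oscillations suffice unless $f$ is affine. In the remaining case
we use a train of short pulses. A weighted heat kernel estimate turns these
approximate solutions into exact ones.

Section~\ref{sec:prelim} contains standard material. Section~\ref{sec:two}
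treats the system with two inputs. Section~\ref{sec:stab} proves the stability of
the layers, and Section~\ref{sec:layers} constructs them. Theorem~\ref{main} is
proved in Section~\ref{sec:proof}, and Section~\ref{sec:comments} lists open
questions.

\section{Preliminary results}\label{sec:prelim}

The norm of $L^q(\Omega)$ is written $\|\cdot\|_q$. The letters $C$ and $c$ in
estimates stand for positive constants. We fix an even integer $p>n+2$, so that
$W^{2,1}_p(Q):=L^p(0,T;W^{2,p})\cap W^{1,p}(0,T;L^p)$ embeds compactly in
$C([0,T];C^1(\overline\Omega))$. We let $W^{2,p}_N$ be the space of functions in
$W^{2,p}(\Omega)$ with zero normal derivative.

\subsection{The heat kernel and the elliptic equation}

The Neumann heat kernel $H$ of $\Omega$ is positive, symmetric and smooth up to
the boundary. On bounded time intervals it satisfies \cite{EI}
\begin{equation}\label{gauss}
|\nabla_x^i\nabla_z^jH(t,x,z)|\leq Ct^{-(i+j)/2}\mathcal G_t(x-z),
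\qquad \mathcal G_t(x):=t^{-n/2}e^{-c|x|^2/t}.
\end{equation}
The constant in $\mathcal G_t$ may decrease from one line to the next. The kernel
of $K$ is $G=\int_0^\infty e^{-t}H\,dt>0$, and $G+|\nabla G|\leq C|x-z|^{1-n}$. We have
\begin{equation}\label{Kbounds}
\|Kh\|_\infty\leq\|h\|_\infty,\qquad \|Kh\|_{W^{1,\infty}}\leq C\|h\|_p .
\end{equation}
For a function $\mu$ on $\partial\Omega$, we put
$N\mu(x)=\int_{\partial\Omega}G(x,x')\mu(x')\,dx'$. Then $\psi=N\mu$ solves
$\Delta\psi=\psi$, $\partial_\nu\psi=\mu$, and $\|N\mu\|_\infty\leq C\sup|\mu|$.

\subsection{Linear parabolic equations}

Let $B\in L^\infty(Q;\R^n)$ and $0\leq\beta\in C^\infty(\partial\Omega)$. We use
three standard facts about the energy solution of
$$
r_t=\Delta r+B\cdot\nabla r+F,\qquad \partial_\nu r+\beta r=g;
$$
see \cite{LSU}. The constants depend on $B$ only through a bound for
$\|B\|_{L^\infty}$.
\begin{enumerate}
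\item[(L1)] If $F=0$, $|g|\leq M\beta$ and $|r(0)|\leq M$, then $|r|\leq M$.
\item[(L2)] If $g=0$ and $r(0)\in W^{2,p}$ satisfies the boundary condition, then
$\|r\|_{W^{2,1}_p}\leq C(\|F\|_{L^p(Q)}+\|r(0)\|_{W^{2,p}})$. The usual local
version of this estimate also holds.
\item[(L3)] If $g=0$, then
$\|r(t)\|_\infty\leq Ct^{-n/(2p)}\|r(0)\|_p+t\|F\|_{L^\infty(Q)}$.
\end{enumerate}

\begin{lemma}\label{lem:linear}
Let $B\in\R^n$, $w_0\in W_N^{2,p}$, $w_1\in C(\overline\Omega)$ and
$\varepsilon>0$. There is $\bar g\in C_c^\infty((0,T)\times\Gamma)$ such that the
solution $\bar w\in W^{2,1}_p(Q)$ of $\bar w_t=\Delta\bar w+B\cdot\nabla\bar w$,
$\partial_\nu\bar w=\bar g$, $\bar w(0)=w_0$ satisfies
$\|\bar w(T)-w_1\|_\infty<\varepsilon$.
\end{lemma}

\begin{proof}
Choose $\tau\in(0,T)$ so small that the free evolution of $w_1$ at time $\tau$ is
uniformly within $\varepsilon/2$ of $w_1$. By (L3), it is enough to approximate
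$w_1$ in $L^2$ at time $T-\tau$. Suppose that a function is orthogonal to all
states reachable from zero at that time. Take it as final datum for
$-\varphi_t=\Delta\varphi-B\cdot\nabla\varphi$,
$\partial_\nu\varphi=(B\cdot\nu)\varphi$. By duality, $\varphi$ vanishes on
$(0,T-\tau)\times\Gamma$, and so does $\partial_\nu\varphi$. Holmgren's theorem
gives $\varphi=0$.
\end{proof}

\subsection{Small initial data}

The local theorem of \cite{Bapu} holds in every dimension. A cutoff in time
replaces the reflection used there.

\begin{prop}\label{prop:local}
For each $T>0$ there is $\varepsilon_0>0$ such that, if
$\|w_0\|_\infty\leq\varepsilon_0$, then \eqref{system} has a weak solution with
$w(T)=0$ for some $g\in L^\infty((0,T)\times\Gamma)$.
\end{prop}

\begin{proof}
Enlarge $\Omega$ near a point of $\Gamma$ to a smooth connected domain
$\widetilde\Omega$ which coincides with $\Omega$ near
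$\partial\Omega\setminus\Gamma$. Fix a ball
$\mathcal O\Subset\widetilde\Omega\setminus\overline\Omega$. Let $B$ be a drift
with $|B|\leq\max_{[-1,1]}|f|$, extended by zero. Let $w^0$ be the uncontrolled
solution in $\Omega$ with drift $B$ and datum $w_0$. Take a smooth function
$\eta(t)$ with $\eta(0)=1$ and $\eta=0$ on $[T/2,T]$, and solve
$$
y_t=\Delta y+B\cdot\nabla y-\eta'w^0\one_\Omega+h\one_{\mathcal O}
\ \text{ in }\widetilde\Omega,\qquad\partial_\nu y=0,\qquad y(0)=0 .
$$
By \cite[Theorem~2]{FGGP}, the Neumann heat equation with a bounded drift is null
controllable from $\mathcal O$. Its $L^2$ cost is bounded in terms of the
geometry, the time and the bound for the drift. Hence there is $h$, supported in
$t\geq T/2$, with $y(T)=0$ and $\|h\|_{L^2}\leq C\|w_0\|_\infty$.

The local form of (L2) bounds $y$ and $\nabla y$ on $\overline Q$. Thus
$w=\eta w^0+y|_Q$ solves the linear equation in $Q$, with $w(0)=w_0$ and
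$w(T)=0$. Its flux $g=\partial_\nu y$ vanishes outside $\Gamma$, and
\begin{equation}\label{localbound}
\|w\|_{V^1(Q)}+\|w\|_{L^\infty(Q)}+\|g\|_{L^\infty}\leq C_*\|w_0\|_\infty .
\end{equation}
Set $\varepsilon_0=1/C_*$. To each $\xi$ in the unit ball of $L^\infty(Q)$, assign
the set of null controlled states for $B=f(-K\xi)$ which satisfy
\eqref{localbound}. These sets are nonempty and convex, and they lie in a convex
subset of the ball which is compact in $L^2(Q)$. If $\xi_j\to\xi$ in $L^2(Q)$,
the drifts converge boundedly and in measure, so the graph is closed. The
Kakutani--Glicksberg theorem gives a fixed point, as in \cite[Section~4]{Bapu}.
\end{proof}

\section{Approximate controllability with two boundary inputs}\label{sec:two}

Let $\gamma\subset\Gamma$ be nonempty and open. For
$\mu\in C_c^\infty((0,T)\times\gamma)$, we consider functions
$v\in W^{2,1}_p(Q)$ satisfying
\begin{equation}\label{two}
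v_t=\Delta v+f(u_*)\cdot\nabla v,\qquad u_*=-Kv-N\mu,\qquad
\partial_\nu v=0\ \text{ outside }\Gamma .
\end{equation}
This is \eqref{system} with the condition $\partial_\nu u=-\mu$.

\begin{prop}\label{prop:two}
Let $\mathcal A$ be a subset of $C_c^\infty((0,T)\times\gamma)$ which is dense in
it for the uniform norm. For all $w_0\in W^{2,p}_N$, $w_1\in C(\overline\Omega)$
and $\varepsilon>0$, there are $\mu\in\mathcal A$ and a solution $v$ of
\eqref{two} with $v(0)=w_0$ and $\|v(T)-w_1\|_\infty<\varepsilon$.
\end{prop}

\subsection{Cancelling the potential outside a set of small capacity}

In the next lemma, $\Psi$ may grow arbitrarily fast.

\begin{lemma}\label{lem:screen}
Let $\bar w\in C(\overline Q)$ and $\eta>0$. Let
$\Psi:[0,\infty)\to[0,\infty)$ be continuous, with $\Psi(0)=0$. There are a
Lipschitz function $\chi:\overline\Omega\to[0,1]$ and
$\mu\in C_c^\infty((0,T)\times\gamma)$ such that
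\begin{equation}\label{screen}
\|1-\chi\|_{H^1(\Omega)}+\big\|\chi\,\Psi(|K\bar w+N\mu|)\big\|_{L^2(Q)}<\eta .
\end{equation}
\end{lemma}

\begin{proof}
\emph{A thin tube.}
Given $h>0$, split $\Omega$ into finitely many Borel sets $\Omega_j$ of diameter
less than $h$, and pick $x_j\in\Omega_j$. Let $\mathcal C$ be a polygonal path
which visits every $x_j$, ends at a point $x_0\in\gamma$, and otherwise lies in
$\Omega$. Because $n\geq3$, its neighbourhood of radius $a\leq1$ has volume at
most $C_{\mathcal C}a^2$. Hence
$$
\chi_1(x)=\min\Big\{1,\ \frac{\log_+(\dist(x,\mathcal C)/a^2)}{\log(1/a)}\Big\}
$$
satisfies $\|1-\chi_1\|_{H^1}^2\leq C_{\mathcal C}/\log(1/a)$ for small $a$. Fix
$a$ so that $\|1-\chi_1\|_{H^1}\leq h$. The function $\chi_1$ vanishes on
$E=\{\dist(\cdot,\mathcal C)<a^2\}$. Let $E_0$ be the component of $E\cap\Omega$
which contains $\mathcal C\setminus\{x_0\}$.

\smallskip\noindent\emph{Small charges.}
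Put $A=\max|\bar w|$. Take probability densities
$\varrho_j\in C_c^\infty(E_0)$ supported within distance $h$ of $x_j$. Take
$c_j\in C_c^\infty(0,T)$ with $|c_j|\leq A|\Omega_j|$ and
$\sum_j\|c_j-\int_{\Omega_j}\bar w\|_{L^1(0,T)}\leq h$. Set
$$
S_h=\sum_jc_j(t)\varrho_j,\qquad \Phi_h=K\sum_j|\Omega_j|\varrho_j .
$$
Then $|KS_h|\leq A\Phi_h$. Duality and \eqref{Kbounds} give
$\|K\bar w-KS_h\|_{L^1(Q)}\leq Ch$.

For $L>0$, testing the equation for $\Phi_h$ with $\min(\Phi_h,L)$ gives
$\|\min(\Phi_h,L)\|_{H^1}^2\leq L|\Omega|$. Therefore
$$
\chi:=\chi_1\,(1-\Phi_h/L)_+\qquad\text{satisfies}\qquad
\|1-\chi\|_{H^1}\leq C(h+L^{-1/2}),
$$
with $C$ independent of $h$ and $L$. Where $\chi\neq0$, we have
$|K\bar w-KS_h|\leq A(1+L)$. We fix $L$ large and then let $h\to0$. By bounded
convergence in measure, \eqref{screen} holds for small $h$ with $-KS_h$ in place
of $N\mu$. Fix such an $h$.

\smallskip\noindent\emph{Runge approximation.}
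It remains to approximate each $K\varrho_j$, uniformly on
$\overline\Omega\setminus E$, by functions $N\mu_j$ with
$\mu_j\in C_c^\infty(\gamma\cap E)$. We can then take $\mu=-\sum_jc_j\mu_j$.

Let $\lambda$ be a signed measure on $\overline\Omega\setminus E$ which annihilates
all functions of this form, and put $\varphi(z)=\int G(x,z)\,d\lambda(x)$. The
function $\varphi$ is smooth on $\overline\Omega\cap E$ and solves
$\Delta\varphi=\varphi$ there. On $\gamma\cap E$ we have
$\partial_\nu\varphi=0$, and also $\varphi=0$ by the choice of $\lambda$. Its
extension by zero across the boundary near $x_0$ is therefore a solution. By
analyticity, $\varphi=0$ on $E_0$. Hence
$\int K\varrho_j\,d\lambda=\int\varrho_j\varphi=0$, and the Hahn--Banach theorem
gives the approximation.
\end{proof}

\subsection{Following a linear trajectory}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
\emph{A bound independent of $\mu$.}
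Take $\bar w$ and $\bar g$ from Lemma~\ref{lem:linear}, with $B=f(0)$ and error
$\varepsilon/2$. Choose $\beta\in C_c^\infty(\Gamma;[0,1])$ with
$\beta\bar g=\bar g$. We solve \eqref{two} with
$$
\partial_\nu v+\beta v=\beta(\bar g+\bar w),\qquad v(0)=w_0 .
$$
For any bounded drift, (L1) gives $|v|\leq M:=\max|\bar w|+\max|\bar g|$. With
$B=f(u_*)$, the difference $r=v-\bar w$ satisfies
\begin{equation}\label{diff}
r_t=\Delta r+B\cdot\nabla r+(B-f(0))\cdot\nabla\bar w,\qquad
\partial_\nu r+\beta r=0,\qquad r(0)=0 .
\end{equation}
By (L2) and Schauder's theorem in the ball of radius $M$ of $C(\overline Q)$, a
solution $v\in W^{2,1}_p(Q)$ exists for every $\mu$. It satisfies $|r|\leq2M$.
The constants below do not depend on $\mu$, $\chi$, $\tau$ or $\eta$.

\smallskip\noindent\emph{An estimate outside the tube.}
Let $\Psi(a)=\max\{|f(b+b')-f(b)|:|b|\leq2M,\ |b'|\leq a\}$ and
$\Psi_\mu=\Psi(|K\bar w+N\mu|)$. Since $u_*=-Kr-(K\bar w+N\mu)$,
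\eqref{Kbounds} gives
$$
|B-f(0)|\leq C\|r(t)\|_p+\Psi_\mu .
$$
Let $\tau\in(0,T)$ and $\eta\in(0,1)$. Apply Lemma~\ref{lem:screen} on
$(0,T-\tau)$, extend the input by zero, and replace it by a nearby element
$\mu\in\mathcal A$. Then \eqref{screen} still holds on $(0,T-\tau)$, and
$|N\mu|\leq1$ on $(T-\tau,T)$.

Test \eqref{diff} with $\chi^2r^{p-1}$. The boundary term has a favourable sign.
By Young's inequality, the terms containing $\nabla r$ are absorbed by
$(p-1)\int\chi^2r^{p-2}|\nabla r|^2$. Using $|r|\leq2M$, we get
\begin{align*}
\frac d{dt}\int_\Omega\chi^2r^p
&\leq C\int_\Omega\big(|\nabla\chi|^2+\chi^2|B|^2\big)r^p
+C\int_\Omega\chi^2|B-f(0)|\,|r|^{p-1}\\
&\leq C\big(\|r\|_p^p+\|\nabla\chi\|_2^2+\|\chi\Psi_\mu\|_2^2+\|\chi\Psi_\mu\|_2\big).
\end{align*}
Moreover, $\|r\|_p^p\leq\int\chi^2r^p+C\|1-\chi\|_2$. Gronwall's inequality and
\eqref{screen} give $\|r(T-\tau)\|_p^p\leq C\eta$.

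On $(T-\tau,T)$ we have $|u_*|\leq M+1$. Hence (L3) yields
$\|r(T)\|_\infty\leq C\tau+C\tau^{-n/(2p)}\eta^{1/p}$. This is less than
$\varepsilon/2$ if we choose $\tau$ first and $\eta$ second.
\end{proof}

\section{Stability of boundary layers}\label{sec:stab}

From now on, $\gamma$ is a small geodesic ball of $\partial\Omega$ with
$\overline\gamma\subset\Gamma$. We write
$$
d(x)=\dist(x,\partial\Omega),\qquad \rho(x)=\dist(x,\gamma)\geq d(x).
$$
Choose $d_0>0$ so that $d$ and the nearest point projection $\pi$ onto
$\partial\Omega$ are smooth on $\{d<2d_0\}$. Fix
$\vartheta\in C^\infty(\overline\Omega;[0,1])$, equal to one near
$\overline\gamma$ and supported in $\{d<d_0,\ \pi x\in\Gamma\}$.

\subsection{A compensated heat kernel}

The layers will leave large residuals near $\gamma$. We use the control to
withdraw their mass along each normal line. Set
$$
\widetilde H(t,x,z)=H(t,x,z)-\vartheta(z)H(t,x,\pi z),
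$$
$$
\mathcal H(t)F=\int_\Omega\widetilde H(t,\cdot,z)F(z)\,dz,\qquad
\mathcal SF(t)=\int_0^t\mathcal H(t-t')F(t')\,dt'.
$$
Then $r=\mathcal SF$ solves $r_t-\Delta r=F$ and $r(0)=0$, with
\begin{equation}\label{gF}
\partial_\nu r(t,x')=-\int_0^{d_0}(\vartheta FJ)(t,x'-a\nu(x'))\,da ,
\end{equation}
where $J$ is the Jacobian of normal coordinates. This flux vanishes outside
$\Gamma$. The Neumann condition for $H$ implies that $\widetilde H$ and
$\nabla_z\widetilde H$ vanish for $z\in\gamma$. For $0\leq a\leq2$, we introduce
the norms
$$
[F]_a=\int_0^\infty\esssup_{d(x)>b}\ \rho(x)^a|F(x)|\,db,
\qquad \|r\|_*=[\nabla r]_2+\|Kr\|_\infty .
$$
The supremum over an empty set is zero. The flux \eqref{gF} and the norm
$\|F\|_1$ are both bounded by $C[F]_0$.

\begin{lemma}\label{lem:kernel}
For $0\leq a\leq b\leq2$, $i\in\{0,1\}$ and $0<t\leq T$,
\begin{align}
[\nabla\mathcal H(t)F]_a&\leq Ct^{-(1+b-a)/2}[F]_b,\label{k1}\\
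\|\nabla^i\mathcal H(t)F\|_\infty&\leq Ct^{-(1+i+b)/2}[F]_b,\label{k2}\\
\|\mathcal H(t)F\|_*&\leq Ct^{-1/2}[F]_2.\label{k3}
\end{align}
\end{lemma}

\begin{proof}
Put $\mathcal G^*_t(x,z)=\mathcal G_t(x-z)+\vartheta(z)\mathcal G_t(x-\pi z)$. We
claim that
\begin{equation}\label{pointwise}
\rho(x)^a|\nabla_x^i\widetilde H(t,x,z)|
\leq Ct^{-(i+b-a)/2}\rho(z)^b\,\mathcal G_t^*(x,z).
\end{equation}
Suppose first that $\vartheta(z)=1$ and $\rho(z)\leq\sqrt t$. Taylor's formula on
the segment from $\pi z$ to $z$ and \eqref{gauss} give
$|\nabla_x^i\widetilde H|\leq C\rho(z)^2t^{-1-i/2}\mathcal G_t(x-z)$. Since
$\rho(x)\leq\sqrt t+|x-z|$, the claim follows. In the other cases,
$\rho(z)\geq c\sqrt t$. We then estimate the two terms of $\widetilde H$
separately, using $\rho(x)\leq\rho(z)+|x-z|$ and
$\rho(x)\leq2\rho(z)+|x-\pi z|$. This proves \eqref{pointwise}.

Let $[F]_b=1$. Then $\rho^b|F|\leq\varpi(d)$ almost everywhere, for a
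nonincreasing function $\varpi$ with integral one. The integral of
$\mathcal G^*_t(x,\cdot)$ over each level surface of $d$ in $\{d\leq d_0\}$ is at
most $Ct^{-1/2}$, and $\varpi\leq1/d_0$ elsewhere. Thus
$$
\mathcal J(x):=\int_\Omega\mathcal G_t^*(x,z)\varpi(d(z))\,dz\leq Ct^{-1/2},
$$
which gives \eqref{k2}. We always have $|x-\pi z|\geq d(x)$, and we have
$|x-z|\geq d(x)/2$ when $d(z)\leq d(x)/2$. Hence
$$
\mathcal J(x)\leq C\varpi(d(x)/2)+Ct^{-1/2}e^{-cd(x)^2/t}.
$$
The right side is a nonincreasing function of $d(x)$ with bounded integral. This
gives \eqref{k1}.

Finally, $K\mathcal H(t)=\int_0^\infty e^{-t'}\mathcal H(t+t')\,dt'$. By
\eqref{k2}, $\|\mathcal H(t)F\|_\infty\leq Ct^{-3/2}[F]_2$ for $t\leq T$, and this
norm is nonincreasing for all $t>0$. Therefore
$\|K\mathcal H(t)F\|_\infty\leq Ct^{-1/2}[F]_2$, and \eqref{k3} follows.
\end{proof}

\subsection{From approximate solutions to exact solutions}

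The parameter $\delta$ will be the thickness of the layers. It tends to zero
along a sequence, and $o(1)$ always refers to this limit and is uniform in time.
For each $\delta$, we allow a finite list of pulse times $t_1<t_2<\cdots$ with
$t_{j+1}-t_j\geq c\delta$. We set
$$
\ell_j(t)=\delta^{-1}e^{-c(t-t_j)/\delta^2}\one_{t>t_j},\qquad
\ell=\sum_j\ell_j,\qquad \Pi=\bigcup_j\,[t_j,t_j+\delta^2].
$$
Pulses are needed only for affine $f$. Otherwise the list is empty and $\ell=0$.

\begin{definition}\label{def:approx}
Let $v$ solve \eqref{two}. For a sequence of functions $w_\delta$, put
$$
u_\delta=-Kw_\delta,\qquad
R_\delta=\Delta w_\delta+f(u_\delta)\cdot\nabla w_\delta-\partial_tw_\delta .
$$
We call $(w_\delta)$ an approximate solution along $v$ if the following conditions
hold, for some $T_1<T$ and some pulse times in $(0,T_1)$.
\begin{enumerate}
\item[(A1)] The function $w_\delta-v$ is smooth on $\overline Q$, vanishes at
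$t=0$, and has zero normal derivative outside $\Gamma$. Both $w_\delta-v$ and
$\mu$ vanish for $t\geq T_1$. If $f$ is not affine, the $u_\delta$ are uniformly
bounded.
\item[(A2)] $\|u_\delta(t)\|_\infty+[\nabla w_\delta(t)]_2
\leq C(1+\ell\one_\Pi)+o(1)\ell$.
\item[(A3)] $[R_\delta(t)]_2\leq C(1+\ell\one_{\Pi^c})+o(1)\ell$.
\item[(A4)] $\int_QR_\delta\varphi\to0$ for every
$\varphi\in C([0,T];C^2(\overline\Omega))$ such that $\varphi$ and
$\nabla\varphi$ vanish on $\gamma$.
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:stab}
Suppose that $v$ solves \eqref{two} and that there is an approximate solution
along $v$. Then, for every $\varepsilon>0$, there are a bounded control and a weak
solution of \eqref{system} with $w(0)=v(0)$ and $\|w(T)-v(T)\|_\infty<\varepsilon$.
\end{prop}

\begin{proof}
\emph{A uniform Gronwall inequality.}
Write $I_\tau h(t)=\int_{(t-\tau)_+}^t(t-t')^{-1/2}h(t')\,dt'$ and $I=I_T$. Let
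$j(t)$ be the last index with $t_j\leq t$, and put $s(t)=(t-t_{j(t)})/\delta^2$.
If there is no such index, put $s(t)=\infty$ and omit the terms involving $j(t)$.
For $t\geq t_i$ we have $I\ell_i(t)\leq C(1+(t-t_i)/\delta^2)^{-1/2}$. The spacing
of the pulses then gives, for fixed $\tau$,
\begin{equation}\label{pulsesum}
I\ell_{j(t)}(t)\leq C(1+s(t))^{-1/2},\qquad
\sum_{i<j(t)}I_\tau\ell_i(t)\leq C\sqrt\tau+o(1).
\end{equation}
In particular, $I\ell$ and $\int_0^T\ell$ are bounded. We claim that for each $C_0$
there is $C_1$ such that, for small $\delta$, bounded $h\geq0$ and $\eta\geq0$,
\begin{equation}\label{gronwall}
h\leq\eta+C_0I\big((1+\ell)h\big)\quad\Longrightarrow\quad h\leq C_1\eta .
\end{equation}
Let $\Theta(t)=\exp\big(\lambda t+\Lambda(s(t)\wedge\Lambda)\big)$. With $s=s(t)$,
the contribution of $\ell_{j(t)}$ to $I((1+\ell)\Theta)(t)/\Theta(t)$ is at most
$$
\int_0^s(s-s')^{-1/2}e^{-cs'}e^{-\Lambda(s\wedge\Lambda-s'\wedge\Lambda)}\,ds'
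\leq C\Lambda^{-1/3},
$$
by H\"older's inequality with exponents $3/2$ and $3$. By \eqref{pulsesum}, the
other terms contribute at most
$Ce^{\Lambda^2}(\sqrt\tau+e^{-\lambda\tau}+o(1))$. Choosing $\Lambda$, $\tau$ and
$\lambda$ in this order, we obtain $C_0I((1+\ell)\Theta)\leq\Theta/2$. Estimating
$\sup h/\Theta$ now proves \eqref{gronwall}.

\smallskip\noindent\emph{The response to the residual.}
By (A3), $|\int_QR_\delta\varphi|\leq C\sup_t\|\varphi\|_{C^2}$ for the test
functions of (A4). The convergence in (A4) is therefore uniform on compact sets of
such functions. Fix a smooth function $\zeta:\R\to[0,1]$ with $\zeta=1$ on
$(-\infty,1]$ and $\zeta=0$ on $[2,\infty)$. For fixed $\tau$, the functions
$$
(t',z)\longmapsto\big(1-\zeta(2(t-t')/\tau)\big)\nabla_x^i\widetilde H(t-t',x,z),
\qquad (t,x)\in\overline Q,\quad i=0,1,
$$
form such a compact set. The corresponding part of $\mathcal SR_\delta$ tends to
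zero in $C([0,T];C^1(\overline\Omega))$. Since $R_\delta=0$ for $t\geq T_1$, it
follows that
\begin{equation}\label{late}
\mathcal SR_\delta\to0\quad\text{in }C([T',T];C^1(\overline\Omega))
\quad\text{for each }T'>T_1 .
\end{equation}
By \eqref{k3}, the norm $\|\cdot\|_*$ of the remaining part is at most
$CI_\tau[R_\delta]_2$. As $\tau$ is arbitrary, (A3) and \eqref{pulsesum} give
\begin{equation}\label{E0}
E_0(t):=\|\mathcal SR_\delta(t)\|_*\leq o(1)+C(1+s(t))^{-1/2}\one_{\Pi^c}(t).
\end{equation}
Thus $E_0$ is bounded, and it tends to zero in $L^3(0,T)$ and uniformly on $\Pi$.
Let $b_\delta\geq1$ be the right side of (A2). H\"older's inequality and the bound
for $I\ell$ show that
\begin{equation}\label{bE0}
I(b_\delta E_0)=o(1).
\end{equation}

\smallskip\noindent\emph{The exact solution.}
Let $\mathsf T:\R\to\R$ be truncation at the level $1+\sup_{\delta,t}E_0$. We solve
\begin{equation}\label{fixed}
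F=R_\delta+f\big(u_\delta-\mathsf T(Kr)\big)\cdot\nabla(w_\delta+r)
-f(u_\delta)\cdot\nabla w_\delta,\qquad r=\mathcal SF .
\end{equation}
For fixed $\delta$, the functions $R_\delta$, $\nabla w_\delta$ and the truncated
drift are bounded. Lemma~\ref{lem:kernel} gives
$[\nabla r]_0+\|Kr\|_\infty\leq CI[F]_0$. For large $\lambda$, the right side of
\eqref{fixed} therefore preserves a ball for the norm
$\esssup_te^{-\lambda t}[F(t)]_0$. On that ball it is a contraction for the same
norm with a larger $\lambda$. So \eqref{fixed} has a solution with $[F]_0$ bounded
in time.

For this solution, $r$ and the flux \eqref{gF} are bounded. Interpolation between
\eqref{k1} and \eqref{k2} gives $\|\nabla\mathcal H(t)F\|_2\leq Ct^{-3/4}[F]_0$.
Hence $\nabla r$ and $F$ belong to $L^2(Q)$, and $r\in V^1(Q)$.

By (A1), the Lipschitz constant of $f$ on the relevant range does not depend on
$\delta$. With $E(t)=\|r(t)\|_*$, (A2) gives $[F-R_\delta]_2\leq Cb_\delta E$.
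Hence $E\leq E_0+CI(b_\delta E)$ by \eqref{k3}. We apply \eqref{gronwall} to
$(E-E_0)_+$ and use \eqref{bE0}. The result is
\begin{equation}\label{Esmall}
E\leq E_0+o(1),\qquad\int_0^T[F-R_\delta]_2\,dt\to0 .
\end{equation}
For small $\delta$ the truncation is inactive. Then $w=w_\delta+r$ is a weak
solution of \eqref{system} with a bounded control. It satisfies $w(0)=v(0)$ and
$w(T)=v(T)+r(T)$.

\smallskip\noindent\emph{The final state.}
Fix $T_1<T_2<\dots<T_5<T$. For $t\geq T_1$ we have $w_\delta=v$, and so
$[F]_a\leq C(\|Kr\|_\infty+[\nabla r]_a)$. By \eqref{E0} and \eqref{Esmall}, $E$
and $[F]_2$ tend to zero uniformly on $[T_2,T]$. For $t\geq T_l$, write
$$
r(t)=\mathcal SR_\delta(t)+\int_0^{T_l}\mathcal H(t-t')(F-R_\delta)\,dt'
+\int_{T_l}^t\mathcal H(t-t')F\,dt' .
$$
When $t$ stays away from $T_l$, the first two terms tend to zero in $C^1$, by
\eqref{late}, \eqref{k2} and \eqref{Esmall}. Suppose that $[F]_b\to0$ uniformly on
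$[T_l,T]$. For $a=b-1/2$, the singularity in \eqref{k1} is $t^{-3/4}$, which is
integrable. So $[F]_{b-1/2}\to0$ uniformly on $[T_{l+1},T]$. After three steps,
$[F]_{1/2}\to0$ uniformly on $[T_5,T]$. The same decomposition and \eqref{k2},
with $i=0$ and $b=1/2$, give $\|r(T)\|_\infty\to0$.
\end{proof}

\section{Construction of the boundary layers}\label{sec:layers}

\begin{prop}\label{prop:layers}
Suppose that $f$ is not constant. There are a patch $\gamma$ and a uniformly dense
subset $\mathcal A$ of $C_c^\infty((0,T)\times\gamma)$ with the following
property. If $\mu\in\mathcal A$ and $v$ solves \eqref{two}, then there is an
approximate solution along $v$.
\end{prop}

\subsection{Profiles}

Let $\phi$ be a smooth function on $\partial\Omega$ near $\overline\gamma$ whose
tangential gradient $\tn$ has length one. Put $\nn=-\nu$. When $\gamma$ is small,
$\phi$ can be the geodesic distance from a nearby point, and $\tn$ can be
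prescribed at the centre of $\gamma$. If $f$ is not affine, the vectors $\xi$ for
which $f\cdot\xi$ is affine form a proper subspace of $\R^n$. We can therefore
choose $\gamma$ and $\phi$ so that one of the following holds at every point of
$\overline\gamma$:
\begin{enumerate}
\item[(a)] at least one of the functions $f\cdot\tn$ and $f\cdot\nn$ is not affine;
\item[(b)] $f(u)=f(0)+ue$, with $e\cdot\nn=0$ and $e\cdot\tn\neq0$;
\item[(c)] $f(u)=f(0)+ue$, with $e\cdot\nn\neq0$.
\end{enumerate}

A \emph{profile} is a smooth function $Z(t,x';s,\theta,y)$ which has compact
support in $x'\in\gamma$, is a trigonometric polynomial in $\theta$, and decays
exponentially in $y\geq0$ together with its derivatives. We set
$$
Z^\delta(t,x)=\vartheta(x)\,
Z\Big(t,\pi x;\ s,\ \frac{\phi(\pi x)}\delta,\ \frac{d(x)}\delta\Big).
$$
Here $s=t/\delta^2$ for periodic layers, and $s=(t-t_j)/\delta^2$ for a pulse. We
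write $O_\gamma(\delta^m)$ for a function which is bounded by
$C\delta^me^{-cd/\delta}$ and vanishes unless $d<d_0$ and $\pi x\in\gamma$. Its
norm $[\cdot]_2$ is $O(\delta^{m+3})$. With
$D=\tn\,\partial_\theta+\nn\,\partial_y$ and
$\Delta_0=\partial_\theta^2+\partial_y^2$, the chain rule gives
\begin{equation}\label{chain}
\nabla Z^\delta=\delta^{-1}(DZ)^\delta+O_\gamma(1),\qquad
\Delta Z^\delta=\delta^{-2}(\Delta_0Z)^\delta+O_\gamma(\delta^{-1}).
\end{equation}
These expansions continue to any order. The further terms are linear in $Z$, with
coefficients independent of $s$ and $\theta$.

We need three more formulas, in which $\langle\cdot\rangle_\theta$ is the mean in
$\theta$. First, if $Z_y=0$ at $y=0$, then $\partial_\nu Z^\delta=0$, and so
\begin{equation}\label{exactK}
-K(\Delta-1)Z^\delta=Z^\delta .
\end{equation}
Second, for every profile,
\begin{equation}\label{sheet}
K(\delta^{-1}Z^\delta)=N\Big(\int_0^\infty\langle Z\rangle_\theta\,dy\Big)
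+O(\delta^{3/4})\qquad\text{uniformly in }\Omega .
\end{equation}
Indeed, $\delta^{-1}Z^\delta=\operatorname{div}\mathbf Z^\delta+O_\gamma(1)$, where
$\mathbf Z=\tn\,\partial_\theta^{-1}(Z-\langle Z\rangle_\theta)
-\nn\int_y^\infty\langle Z\rangle_\theta$. Integrate by parts against $G(x,\cdot)$.
The boundary term is the main term of \eqref{sheet}. The rest is bounded by
$C\int_\Omega e^{-cd(z)/\delta}|x-z|^{1-n}dz\leq C\delta\log(1/\delta)$.

Third, a test function of (A4) equals
$\frac12d^2\,\partial_\nu^2\varphi(t,\pi x)+o(d^2)$ when $\pi x\in\gamma$.
Averaging in $\theta$ gives
\begin{equation}\label{moment}
\int_\Omega\delta^{-3}Z^\delta\varphi\,dx
=\int_\gamma\partial_\nu^2\varphi\int_0^\infty\frac{y^2}2\langle Z\rangle_\theta\,dy\,dx'+o(1).
\end{equation}
This formula only requires $Z$ to be continuous, periodic in $\theta$ and
exponentially decaying.

All our approximate solutions contain the sheet $\delta^{-1}(\mu e^{-y})^\delta$.
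By \eqref{sheet}, it contributes $-N\mu+o(1)$ to $u_\delta$. Diffusion acts on it
and leaves the residual $\delta^{-3}(\mu e^{-y})^\delta$, whose moment in
\eqref{moment} is $\mu$. The task is to cancel this moment.

\subsection{Periodic layers}

We treat cases (a) and (b) first. Let $\mathcal P$ be the space of real
trigonometric polynomials $h(s,\theta)$ with $\langle h\rangle_\theta=0$. We write
$\langle\cdot\rangle$ for the mean in $(s,\theta)$. Extend each $h\in\mathcal P$ to
a function $U_h(s,\theta,y)$ by multiplying its mode $e^{i(js+k\theta)}$, $k\neq0$, by
\begin{equation}\label{modes}
U_{jk}(y)=\frac{|k|+\kappa}2\int_0^\infty
\big(e^{-|k||y-y'|}+e^{-|k|(y+y')}\big)e^{-\kappa y'}dy',
\qquad\kappa=\sqrt{k^2+ij},\quad\re\kappa>0 .
\end{equation}
We have $U_{jk}(0)=1$, $U_{jk}'(0)=0$ and
$U_{jk}''-k^2U_{jk}=-|k|(|k|+\kappa)e^{-\kappa y}$. Hence $U_h=h$ and
$\partial_yU_h=0$ at $y=0$, and $W_h:=\Delta_0U_h$ solves
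$\partial_sW_h=\Delta_0W_h$. For a background value $c\in\R$ of the potential, the
moment produced by this layer is
$$
\M(x',c,h)=\int_0^\infty\frac{y^2}2\big\langle f(c+U_h)\cdot DW_h\big\rangle\,dy .
$$
It is continuous in $(x',c,h)$ when $h$ ranges over a finite dimensional subspace,
and it vanishes at $h=0$.

\begin{lemma}\label{lem:moment}
In cases {\rm(a)} and {\rm(b)}, for all $x'\in\overline\gamma$ and $c\in\R$, the
function $\M(x',c,\cdot)$ is unbounded above and below on $\mathcal P$.
\end{lemma}

\begin{proof}
We omit $x'$. Replacing $f$ by $-f$ changes the sign of $\M$. It is therefore
enough to prove that $m(c):=\inf_h\M(c,h)$ is identically $-\infty$. The function
$m$ is upper semicontinuous, with values in $[-\infty,0]$.

\smallskip\noindent\emph{Adding a finer layer.}
Let $h,h_1,\dots,h_l\in\mathcal P$, and let $a_1,\dots,a_l$ be real trigonometric
polynomials in $(s,\theta)$. For large integers $L$, the function
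$h^L=\sum_ia_i(s,\theta)h_i(L^2s,L\theta)$ belongs to $\mathcal P$. We claim that
\begin{equation}\label{finer}
\lim_{L\to\infty}\M(c,h+h^L)=\M(c,h)+
\Big\langle\M\Big(c+h(s,\theta),\sum_ia_i(s,\theta)h_i\Big)\Big\rangle .
\end{equation}
The functions $U_{h^L}$ are bounded and tend to zero for $y>0$. So the part of the
integral containing $DW_h$ tends to $\M(c,h)$. In the part containing $DW_{h^L}$,
replace $y$ by $y/L$. The powers of $L$ cancel. By \eqref{modes},
$U_{L^2j+j',\,Lk+k'}(y/L)$ tends to $U_{jk}(y)$ together with its derivatives, with
uniform exponential bounds. Also $U_h(s,\theta,y/L)\to h(s,\theta)$. Averaging over
$(L^2s,L\theta)$ gives the last term of \eqref{finer}.

By continuity, $m=\inf_i\M(\cdot,h_i)$ for some sequence $(h_i)$. Partition the
torus according to the first index $i\leq l$ which minimizes
$\M(c+h(s,\theta),h_i)$. Let the $a_i$ run through the Fej\'er means of the
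indicator functions of this partition. Then let $l\to\infty$. Bounded and monotone
convergence in \eqref{finer} give
\begin{equation}\label{bellman}
m(c)\leq\M(c,h)+\langle m(c+h)\rangle\qquad\text{for all }c\in\R,\ h\in\mathcal P .
\end{equation}

\smallskip\noindent\emph{Adding a faster layer.}
As $j\to\pm\infty$, $U_{j1}\to e^{-y}$ uniformly. The function $W$ of this mode
satisfies $\int y^2|DW|\,dy=O(|j|^{-1/2})$. Hence, for $h=h(\theta)\in\mathcal P$
and $\lambda\in\R$,
\begin{equation}\label{faster}
\lim_{j\to\infty}\M(c,h+\lambda\cos js\cos\theta)
=\int_0^\infty\frac{y^2}2
\big\langle f(c+U_h+\lambda e^{-y}\cos s\cos\theta)\cdot DW_h\big\rangle dy .
\end{equation}
For $h=0$ this limit is zero. So \eqref{bellman} gives
$m(c)\leq\langle m(c+\lambda\cos s\cos\theta)\rangle$ for all $c$ and $\lambda$.

For each $A>0$, the function $\max(m,-A)$ satisfies the same inequality, and is
therefore convex. Otherwise we could subtract a chord and obtain a positive
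interior maximum on an interval. The inequality would then fail, for small
$\lambda$, at the last point where this maximum is attained. A bounded convex
function on $\R$ is constant, so $m$ is constant.

Suppose that this constant is finite. Then \eqref{bellman} shows that
$\M(c,h)\geq0$ for all $c$ and $h$. We derive a contradiction in each case.

\smallskip\noindent\emph{Case {\rm(a)}.}
Take $h=\epsilon\cos(2\theta+\theta_0)$ in \eqref{faster}. Divide by $\epsilon$ and
let $\epsilon\to0$ from both sides. We obtain
$$
\int_0^\infty y^2e^{-2y}\big\langle f(c+\lambda e^{-y}\cos s\cos\theta)\cdot
\big(\tn\sin(2\theta+\theta_0)+\nn\cos(2\theta+\theta_0)\big)\big\rangle\,dy=0
$$
for all $c$, $\lambda$ and $\theta_0$. This identity also holds for every
mollification $\tilde f$ of $f$. Two derivatives in $\lambda$ at zero give
$\tilde f''(c)\cdot(\tn\sin\theta_0+\nn\cos\theta_0)=0$. Hence $f\cdot\tn$ and
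$f\cdot\nn$ are both affine, contrary to (a).

\smallskip\noindent\emph{Case {\rm(b)}.}
Take $h=\cos(js\pm\theta)$ and $\kappa=\sqrt{1+ij}$. The derivative $U_{j1}'$ is
bounded uniformly in $j$. As $j\to\infty$, we therefore have
$$
\M(c,h)=\mp\frac{e\cdot\tn}2\re\Big(i(1+\kappa)\int_0^\infty
\frac{y^2}2\,\overline{U_{j1}}\,e^{-\kappa y}dy\Big)
=\mp\frac{e\cdot\tn}{2j}+O(j^{-3/2}).
$$
One of the two signs gives a negative value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layers} in cases {\rm(a)} and {\rm(b)}]
We take $\mathcal A=C_c^\infty((0,T)\times\gamma)$. Let $v$ solve \eqref{two}, and
let $\mu$ vanish for $t\geq T_1$. By Lemma~\ref{lem:moment} and compactness, there
are $h_1,\dots,h_l\in\mathcal P$ with the following property. At each point of
$[0,T]\times\overline\gamma$, one of the numbers $\M(x',u_*(t,x'),h_i)$ exceeds
$\max|\mu|$ and another is less than $-\max|\mu|$. At each point we can thus solve
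$\M(x',u_*,ah_i)=-\mu$ for some $i$ and some $a\in[0,1]$.

Let $\eta>0$. Make this choice constant on the cells of a fine partition, and then
smooth it. We obtain $a_i\in C_c^\infty((0,T_1)\times\gamma;[0,1])$ such that
$h=\sum_ia_ih_i$ satisfies
\begin{equation}\label{match}
\|\mu+\M(x',u_*,h)\|_{L^1((0,T)\times\gamma)}<\eta .
\end{equation}
The leading term of $(\Delta-\partial_t)(\Delta-1)U_h^\delta$ vanishes. The next
one is $\delta^{-3}Z^\delta$, where the profile $Z$ is a finite sum of modes with
$k\neq0$. We solve $(\Delta_0-\partial_s)\Delta_0U_1=-Z$ with $\partial_yU_1=0$ at
$y=0$. This is done mode by mode, by inverting $\partial_y^2-\kappa^2$ and
$\partial_y^2-k^2$ with Neumann conditions. Define
$$
w_\delta=v+\delta^{-1}(\mu e^{-y})^\delta+(\Delta-1)(U_h+\delta U_1)^\delta .
$$
By \eqref{exactK} and \eqref{sheet}, $u_\delta=u_*+U_h^\delta+o(1)$. By
\eqref{two} and \eqref{chain},
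$$
R_\delta=\delta^{-3}\big(\mu e^{-y}+f(u_*(t,x')+U_h)\cdot DW_h\big)^\delta+R_\delta',
\qquad [R_\delta']_2=o(1).
$$
Conditions (A1)--(A3) follow, with no pulses. For $\delta$ small enough in terms of
$\eta$, their constants do not depend on $\eta$, because $0\leq a_i\leq1$. By
\eqref{moment} and averaging in $s$,
$$
\int_QR_\delta\varphi\longrightarrow
\int_0^T\!\!\int_\gamma\big(\mu+\M(x',u_*,h)\big)\partial_\nu^2\varphi .
$$
Now let $\eta\to0$ and take a diagonal sequence. By \eqref{match}, (A4) holds for a
countable dense set of test functions. By (A3), it holds for all of them.
\end{proof}

\subsection{Pulses}

In case (c), $\M$ is a quadratic form, and the preceding argument does not give
both signs. We add a strong, short vibration of the drift. It couples different
time frequencies of the layer, and this coupling gives the moment either sign.

Put $\sigma=e\cdot\nn$ and $D_e=e\cdot D$. Fix a nonzero $m\in C_c^\infty(\gamma)$
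with $\sigma m\geq0$, and set
$$
\psi=Nm,\qquad \alpha=\sigma\psi>0\ \text{ on }\overline\gamma .
$$
Let $0\leq X\in C_c^\infty(0,1)$. The vibrating potential will be
$\delta^{-1}X'(s)\psi(x)$. In the layer it leads to the operator
$$
\mathcal L=\partial_s-\Delta_0-X'(s)\psi(x')D_e .
$$

Let $V(s,z)$ be the bounded solution of $V_s=V_{zz}-V$ on $z>0$, with $V=0$ for
$s\leq0$ and with prescribed trace $V(\cdot,0)\in C_c^\infty(0,1)$. The function
$V$ and its derivatives are $O(e^{-(s+z)/2})$. For $a\in C_c^\infty(\gamma)$, put
$\tilde\theta=\theta+(e\cdot\tn)\psi X$ and
$$
W=a\,V(s,y+\alpha X)\cos\tilde\theta,\qquad U=a\,Y\cos\tilde\theta,
$$
where
\begin{equation}\label{Y}
Y=-\frac12\int_0^\infty\big(e^{-|y-y'|}+e^{-y-y'}\big)V(s,y'+\alpha X)\,dy' .
\end{equation}
Then $\mathcal LW=0$, $\Delta_0U=W$, and $U_y=0$ at $y=0$. The quadratic term has mean
$$
\bar F:=\langle UD_eW\rangle_\theta=\tfrac12a^2\sigma\,Y\,V_z(s,y+\alpha X).
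$$

A second profile $Z$ absorbs the quadratic term and carries the mass which creates
the vibration. We require $Z=0$ for $s\leq0$ and, for $s\leq2$,
\begin{equation}\label{Z}
\mathcal LZ=UD_eW,\qquad\int_0^\infty\langle Z\rangle_\theta\,dy=-X'(s)m(x').
\end{equation}
For the nonzero modes in $\theta$, we solve with zero Dirichlet data. For the mean,
we take $\langle Z\rangle_\theta=-P_y$, where
$$
P_s=P_{yy}+\alpha X'P_y+\int_y^\infty\bar F,\qquad P|_{y=0}=-X'm,\qquad P|_{s=0}=0 .
$$
All the data are smooth, vanish near $s=0$ and decay exponentially in $y$. Hence
$Z$ is a profile.

We switch $Z$ off after the vibration, using the cutoff $\zeta(s)$ of
Section~\ref{sec:stab}. The residual left by the pulse, and its moment, are
$$
\mathcal R:=UD_eW-\mathcal L(\zeta Z)=(1-\zeta)UD_eW-\zeta'Z,\qquad
q:=\int_0^\infty\!\!\int_0^\infty\frac{y^2}2\langle\mathcal R\rangle_\theta\,dy\,ds .
$$
Note that $\mathcal R=0$ for $s\leq1$, and that $q\in C_c^\infty(\gamma)$.

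\begin{lemma}\label{lem:pulse}
We have $q=q_0+a^2q_1$, where $q_0$ and $q_1$ are smooth and independent of $a$.
One can choose $m$, $X$ and $V$ so that $q_1>0$ on $\overline\gamma$. One can also
choose them so that $q_1<0$ on $\overline\gamma$.
\end{lemma}

\begin{proof}
\emph{A dual formula.}
Let $\Xi$ be the solution with linear growth of
$\Xi_s+\Xi_{yy}-\alpha X'\Xi_y=0$, with $\Xi=0$ at $y=0$ and $\Xi=y$ for $s\geq1$.
The function $y+\alpha X$ solves the same equation. The maximum principle gives
$|\Xi-y|\leq\alpha\max X$. Put $\Phi=\int_0^y\Xi$.

The second moment of $\langle Z\rangle_\theta$ is $\int yP\,dy$. For $s\geq1$ its
derivative is $\int\frac{y^2}2\bar F\,dy$. Integrating the term containing $\zeta'$
by parts, we find
$$
q=\int_0^\infty yP(1,y)\,dy+\int_1^\infty\!\!\int_0^\infty\frac{y^2}2\bar F\,dy\,ds .
$$
We also have $\frac d{ds}\int\Xi P\,dy=\int\Phi\bar F\,dy-X'm\,\Xi_y(s,0)$. Hence
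$q=q_0+a^2q_1$, with
\begin{equation}\label{q1}
q_0=-m\int_0^1X'\,\Xi_y(s,0)\,ds,\qquad
q_1=\frac\sigma2\int_0^\infty\!\!\int_0^\infty\Phi\,Y\,V_z(s,y+\alpha X)\,dy\,ds .
\end{equation}

\smallskip\noindent\emph{Choice of the pulse.}
Take a nonzero $b\in C_c^\infty(0,1)$, and take
$\tilde b\in C_c^\infty((0,1);[0,1])$ equal to one on the support of $b$. For
$\lambda\in\R$ and large $\omega$, let
$$
X=\omega^{-1/2}\tilde b(s)(1+\cos\omega s),\qquad V=V_0+\lambda V_\omega .
$$
Here $V_0$ has trace $b$, and $V_\omega$ has trace $\omega^{1/2}b(s)\cos\omega s$.
Write $b(s)=\int\hat b(\xi)e^{i\xi s}d\xi$ and $\kappa(\xi)=\sqrt{1+i\xi}$. Then
$$
V_0=\int\hat b(\xi)e^{i\xi s-\kappa(\xi)z}d\xi,\qquad
V_\omega=\omega^{1/2}\re\int\hat b(\xi)e^{i(\xi+\omega)s-\kappa(\xi+\omega)z}d\xi .
$$
Since $\hat b$ decays rapidly and $\re\kappa\geq|\kappa|/\sqrt2$, we have, uniformly in $s$,
\begin{equation}\label{Vomega}
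\int_0^\infty z^l|\partial_z^kV_\omega|\,dz\leq C\omega^{(k-l)/2},
\qquad k=0,1,\quad l=0,1,2 .
\end{equation}
For $s\geq1$, we write $V_\omega$ as the convolution of its trace with the kernel
$(4\pi s^3)^{-1/2}z\,e^{-s-z^2/(4s)}$. One integration by parts in time shows that
$V_\omega$ and $\partial_zV_\omega$ are $O(\omega^{-1/2}e^{-(s+z)/2})$ there.

\smallskip\noindent\emph{The limit $\omega\to\infty$.}
By \eqref{Vomega}, $Y$ is bounded. We also have
$|\Phi-y^2/2|\leq C\omega^{-1/2}y$. So the part of \eqref{q1} containing
$\partial_zV_\omega$ is $O(\omega^{-1/2})$.

Let $Y_0$ be given by \eqref{Y} with $V=V_0$ and $X=0$. The kernel in \eqref{Y} is
Lipschitz, so \eqref{Vomega} gives
$$
Y=Y_0-\lambda e^{-y}\int_{\alpha X}^\infty V_\omega\,dz+O(\omega^{-1/2}).
$$
By the Fourier formula, up to an error which tends to zero uniformly, the last
integral equals
$$
b(s)\re\Big(e^{-i\pi/4}\exp\big(i\omega s-e^{i\pi/4}\alpha(1+\cos\omega s)\big)\Big).
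$$
The mean of this expression over the phase $\omega s$ is $b(s)A(\alpha)$.
Expanding the exponential gives $A(\alpha)=-\alpha/2+O(\alpha^2)$. We take $m$ so
small that $A(\alpha)<0$ on $\overline\gamma$. Uniformly on $\overline\gamma$,
$$
q_1\longrightarrow\frac\sigma2\big(C_0+\lambda A(\alpha)C_1\big).
$$
Here $C_0=\iint\frac{y^2}2Y_0\,\partial_zV_0$ does not depend on $\lambda$, and
$$
C_1=-\iint\frac{y^2}2e^{-y}b(s)\,\partial_zV_0(s,y)\,dy\,ds
=2\pi\int|\hat b(\xi)|^2\re\frac{\kappa(\xi)}{(1+\kappa(\xi))^3}\,d\xi .
$$
For $\xi>0$ we have $0<\arg(1+\kappa)<\arg\kappa<\pi/4$. So the argument of
$\kappa/(1+\kappa)^3$ lies in $(-\pi/2,\pi/4)$. The real part is even in $\xi$, and
hence $C_1>0$. We choose $\lambda$ large, of the appropriate sign, and then
$\omega$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:layers} in case {\rm(c)}]
Let $\mathcal A$ be the set of finite sums
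$$
\mu=-\sum_i\lambda_i(t)q^{(i)}(x'),\qquad 0\leq\lambda_i\in C_c^\infty(0,T),
$$
where each $q^{(i)}$ is the moment of a pulse. This set is a convex cone. In
Lemma~\ref{lem:pulse}, replace $a$ by $La|q_1|^{-1/2}$, divide by $L^2$, and let
$L\to\infty$. This shows that the uniform closure of $\mathcal A$ contains
$\pm\lambda(t)a(x')^2$ for all $0\leq\lambda\in C_c^\infty(0,T)$ and
$a\in C_c^\infty(\gamma)$. Hence $\mathcal A$ is dense.

\smallskip\noindent\emph{The train of pulses.}
Let $\mu\in\mathcal A$ and let $v$ solve \eqref{two}. Fix $c>0$ with
$c\sum_i\lambda_i\leq1$. Choose times $t_j\in c\delta\mathbb Z$ near the supports of
the $\lambda_i$, and give each of them a type $i$. We do this so that, for each $i$,
$\delta$ times the counting measure of the times of type $i$ converges weakly to
$\lambda_i\,dt$.

For each type, choose $\tilde v_\delta\in C^\infty(\overline Q)$ with zero normal
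derivative. We require that $\tilde v_\delta\to\psi\,e\cdot\nabla v$ uniformly, so
slowly that $\|\tilde v_\delta\|_{C^2(\overline Q)}\leq\delta^{-1/4}$. Using the
profiles of its type and $s=(t-t_j)/\delta^2$, the pulse at $t_j$ is
$$
w_j=\delta^{-1/2}\zeta(\delta^{1/2}s)(\Delta-1)U^\delta+\delta^{-2}(\zeta Z)^\delta
+\delta X(s)\tilde v_\delta .
$$
It lasts at most $2\delta^{3/2}$, so the pulses do not overlap. Put
$$
w_\delta=v+\delta^{-1}(\mu e^{-y})^\delta+\sum_jw_j .
$$
The factor $\zeta(\delta^{1/2}s)$ causes only exponentially small errors. By
\eqref{exactK}, \eqref{sheet} and \eqref{Z},
$$
-Kw_j=\delta^{-1}X'(s)\psi(x)+\delta^{-1/2}U^\delta+O(\delta^{-1/4}e^{-cs}).
$$
The first term is supported in $\Pi$. We also have
$[\nabla w_j]_2\leq C\delta^{-1/2}e^{-cs}$. Thus (A1) and (A2) hold.

\smallskip\noindent\emph{The residual.}
We expand the contribution of one pulse using \eqref{chain}. In the layer, the
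terms of order $\delta^{-9/2}$ add up to $-\mathcal LW=0$. The terms of order
$\delta^{-4}$ add up to $UD_eW-\mathcal L(\zeta Z)=\mathcal R$. All other terms
which contain a profile are $e^{-cs}O_\gamma(\delta^{-15/4})$. The terms which
contain no profile are
$$
\delta^{-1}X'(s)\big(\psi\,e\cdot\nabla v-\tilde v_\delta\big)+O(\delta^{-1/4}e^{-cs}).
$$
Both kinds of remainder have norm $[\cdot]_2$ at most $o(1)\ell_j$. Writing
$\mathcal R_j$ for the residual profile of the pulse at $t_j$, we conclude that
$$
R_\delta=\delta^{-3}(\mu e^{-y})^\delta+\delta^{-4}\sum_j\mathcal R_j^\delta+R_\delta',
\qquad[R_\delta']_2\leq o(1)(1+\ell).
$$
Since $\mathcal R_j=0$ for $s\leq1$, (A3) holds. By \eqref{moment}, a pulse of type
$i$ contributes
$\delta\big(\int_\gamma q^{(i)}\partial_\nu^2\varphi(t_j)+o(1)\big)$ to
$\int_QR_\delta\varphi$, uniformly in $j$. Therefore
$$
\int_QR_\delta\varphi\longrightarrow
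\int_0^T\!\!\int_\gamma\Big(\mu+\sum_i\lambda_iq^{(i)}\Big)\partial_\nu^2\varphi=0 .
$$
This is (A4).
\end{proof}

\section{Proof of the nonlinear result}\label{sec:proof}

\subsection{Approximate and exact controllability}

\begin{proof}[Proof of Theorem~\ref{main}]
We begin with $g=0$. By (L1), the energy estimate and Schauder's theorem in
$L^2(Q)$, there is a weak solution with $|w|\leq\|w_0\|_\infty$. Applying (L2) to
$tw$ shows that $w(t)\in W_N^{2,p}$ for almost every $t>0$. Weak solutions can be
concatenated, and $T$ is arbitrary. We may therefore assume that
$w_0\in W_N^{2,p}$.

If $f$ is constant, (i) is Lemma~\ref{lem:linear}. Otherwise, take $\gamma$ and
$\mathcal A$ from Proposition~\ref{prop:layers}. Proposition~\ref{prop:two} gives
$\mu\in\mathcal A$ and a solution $v$ of \eqref{two} with $v(0)=w_0$ and
$\|v(T)-w_1\|_\infty<\varepsilon/2$. There is an approximate solution along $v$.
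Proposition~\ref{prop:stab} then gives a bounded control for \eqref{system} with
$\|w(T)-v(T)\|_\infty<\varepsilon/2$. This proves (i).

For (ii), we use the observation of \cite[Section~5.4]{Bapu} that $(w-c,u+c)$
solves \eqref{system} with drift function $f(\cdot-c)$. Let $\varepsilon_0$ be the
radius given by Proposition~\ref{prop:local} for this function and the time $T/2$.
By (i), we can reach $\|w(T/2)-c\|_\infty<\varepsilon_0$. We then apply
Proposition~\ref{prop:local} on $(T/2,T)$ and obtain $w(T)=c$. Finally,
$u(T)=-Kc=-c$.
\end{proof}

\subsection{Uniqueness for a prescribed control}

\begin{prop}\label{prop:unique}
Two weak solutions of \eqref{system} with the same $w_0$ and $g$ coincide.
\end{prop}

\begin{proof}
By \eqref{gauss}, the gradient of $\int_\Gamma H(t,\cdot,x')h(x')\,dx'$ has $L^p$
norm at most $Ct^{-1+1/(2p)}\sup|h|$. Regard a weak solution as the solution of a
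linear equation with bounded drift. Iterating Duhamel's formula then gives
$\|\nabla w(t)\|_p\leq Ct^{-1/2}$.

The difference $r$ of two solutions $(w,u)$ and $(\tilde w,\tilde u)$ satisfies
$$
r_t=\Delta r+f(u)\cdot\nabla r+\big(f(u)-f(\tilde u)\big)\cdot\nabla\tilde w,
$$
with zero initial and boundary data. By \eqref{Kbounds},
$\|f(u)-f(\tilde u)\|_\infty\leq C\|r\|_p$. Testing with $r^{p-1}$ gives
$\frac d{dt}\|r\|_p^p\leq C(1+t^{-1/2})\|r\|_p^p$. Hence $r=0$.
\end{proof}

\section{Comments and open questions}\label{sec:comments}

\subsection{The planar case}

The layers of Section~\ref{sec:layers} use only one tangential direction. The
assumption $n\geq3$ is essential in Lemma~\ref{lem:screen}, where a curve must have
zero capacity. In the plane, a curve joining a charge to $\gamma$ has positive
capacity, and the large drift near it cannot be ignored. We do not know for which
$f$ Theorem~\ref{main} holds when $n=2$.

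\subsection{Control cost}

Runge approximation and the choice of the layers are qualitative steps, and the
resulting controls may be very large. It would be interesting to know how the least
cost grows with $\|w_0\|_\infty$ and $1/T$, and whether it can be bounded
independently of the growth of $f$.

\subsection{Nonconstant trajectories}

By Theorem~\ref{main}(i), the state can be brought uniformly close to any
uncontrolled trajectory in any time. Global exact controllability to such a
trajectory is thus reduced to the local question raised in
\cite[Section~5.4]{Bapu}. We do not settle that question here.

\subsection{The chemotactic flux}

The proof of Proposition~\ref{prop:two} uses a maximum principle which does not
depend on the drift. This is a feature of the term $f(u)\cdot\nabla w$. It is lost
for the Keller--Segel flux $\operatorname{div}(w\nabla u)$, to which our theorem
does not apply.

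\begin{thebibliography}{99}

\bibitem{AFS} F.~D. Araruna, E. Fern\'andez-Cara, D.~A. Souza, On the control of
the Burgers-alpha model, Adv. Differential Equations 18 (2013) 935--954.

\bibitem{AFS2} R.~K.~C. Ara\'ujo, E. Fern\'andez-Cara, D.~A. Souza, On the uniform
controllability of the inviscid and viscous Burgers-$\alpha$ systems,
arXiv:2006.05335.

\bibitem{Bapu} M.~M. Bapu, Local null controllability of a parabolic-elliptic
chemotaxis system by a Neumann boundary control, arXiv:2611.02621.

\bibitem{BH} K. Bhandari, V. Hern\'andez-Santamar\'ia, Controllability issues for
parabolic-elliptic systems involving nonlocal couplings, arXiv:2312.03432.

\bibitem{CM} D. Cioranescu, F. Murat, A strange term coming from nowhere, in:
Topics in the Mathematical Modelling of Composite Materials, Birkh\"auser, 1997,
pp. 45--93.

\bibitem{Coron} J.-M. Coron, Control and Nonlinearity, Amer. Math. Soc., 2007.

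\bibitem{DFGZ} A. Doubova, E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, E. Zuazua, On
the controllability of parabolic systems with a nonlinear term involving the state
and the gradient, SIAM J. Control Optim. 41 (2002) 798--819.

\bibitem{EI} S.~D. Eidelman, S.~D. Ivasishen, Investigation of the Green matrix for
a homogeneous parabolic boundary value problem, Trudy Moskov. Mat. Obshch. 23
(1970) 179--234.

\bibitem{FGGP} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, S. Guerrero, J.-P. Puel,
Null controllability of the heat equation with boundary Fourier conditions: the
linear case, ESAIM Control Optim. Calc. Var. 12 (2006) 442--465.

\bibitem{FLM} E. Fern\'andez-Cara, J. Limaco, S.~B. de Menezes, Null controllability
for a parabolic-elliptic coupled system, Bull. Braz. Math. Soc. 44 (2013) 285--308.

\bibitem{GH} O. Glass, T. Horsin, Approximate Lagrangian controllability for the
2-D Euler equation. Application to the control of the shape of vortex patches,
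J. Math. Pures Appl. 93 (2010) 61--90.

\bibitem{GI} S. Guerrero, O.~Yu. Imanuvilov, Remarks on global controllability for
the Burgers equation with two control forces, Ann. Inst. H. Poincar\'e Anal. Non
Lin\'eaire 24 (2007) 897--906.

\bibitem{GZ} B.-Z. Guo, L. Zhang, Local null controllability for a chemotaxis
system of parabolic-elliptic type, Systems Control Lett. 65 (2014) 106--111.

\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang, Y. Zhuo, Global controllability of the
Navier--Stokes equations with a scalar control, arXiv:2612.48905.

\bibitem{LSU} O.~A. Ladyzhenskaya, V.~A. Solonnikov, N.~N. Ural'tseva, Linear and
Quasilinear Equations of Parabolic Type, Amer. Math. Soc., 1968.

\bibitem{Lax} P.~D. Lax, A stability theorem for solutions of abstract differential
equations, and its application to the study of the local behavior of solutions of
elliptic equations, Comm. Pure Appl. Math. 9 (1956) 747--766.

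\bibitem{RT} J. Rauch, M. Taylor, Potential and scattering theory on wildly
perturbed domains, J. Funct. Anal. 18 (1975) 27--59.

\bibitem{Riley} N. Riley, Steady streaming, Annu. Rev. Fluid Mech. 33 (2001) 43--65.

\bibitem{TY} Q. Tao, Y. Yang, Small-time global boundary controllability of
chemotaxis--fluid systems under nonnegativity constraints, arXiv:2611.39578.

\end{thebibliography}
\end{document}
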